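# Gaussian Mixture Variational Bayes Beyond the Bernstein–von Mises Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixtures are used in variational Bayes (VB) to capture posterior skewness, and it has been asked whether they obey a Bernstein–von Mises theorem. For a smooth posterior with $d$ parameters and $n$ observations, one Gaussian suffices when $d^2\ll n$, so the substance of the question lies in higher dimensions. We study the range $\sqrt n\ll d\le n^{1-\varepsilon}$. We prove that every sufficiently smooth posterior is recovered in total variation by the $K$-component variational posterior with $\log K=o(d)$. For all but a vanishing proportion of skewness tensors, the threshold for recovery is, up to logarithmic factors,
$$\log K=\min\{d^{5/2}/n,\ d^{7/5}/n^{2/5}\}.$$
Below it, every Gaussian mixture, with arbitrary weights and covariances, is asymptotically singular to the posterior. We also determine the variational gap below the threshold up to constants. When $d\gg n^{6/11}$, the gap falls abruptly at the threshold from a diverging value to $o(1)$. The results apply to the subset posteriors used in median-based VB.

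## 1 Introduction

Variational Bayes replaces a posterior by its Kullback–Leibler (KL) projection onto a tractable family. Variational Bernstein–von Mises (BvM) theorems describe this projection in large samples (Wang and Blei, 2019). Building on Minsker et al. (2017), Madrid Padilla, Fan and Lin (2025) introduced the VM-Posterior, a Wasserstein median of variational subset posteriors, and gave BvM results for the Gaussian and mean-field families. They recommend Gaussian mixtures for skewed or multimodal posteriors, and leave a BvM theorem for that family as an open problem.

For a regular model of fixed dimension, such a theorem follows at once from the Gaussian case, because the best mixture is at least as good as the best Gaussian. This says nothing about what mixtures are for. Skewness survives in the limit only when the dimension grows: Gaussian approximations have total variation error $O(d/\sqrt n)$, and this order is attained (Katsevich, 2023; Katsevich and Rigollet, 2024). The real question is whether mixtures recover the posterior when $d^2\gg n$, and with how many components.

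Mixture families have a long history (Jaakkola and Jordan, 1998; Zobay, 2014; Lambert et al., 2022), but the available bounds do not decide this. Jaakkola and Jordan showed that $K$ components improve the variational objective by at most $\log K$; see also Li, Golub and Lu (2026). Here this can force at most $\log K\gtrsim d^2/n$. Huix et al. (2024) prove a rate $O(\log K/K)$, assuming that the target is already a location mixture and with a constant depending on that representation. Ma, Wu and Yang (2024) obtain sharp results for univariate location mixtures and identify lower bounds for location–scale mixtures as an open difficulty. Katsevich and Katsevich (2026) approximate posteriors in our range of dimensions, but use polynomial transport maps. In a different setting, Eldan and Gross (2018) and Austin (2019) decompose low-complexity Gibbs measures into mixtures of approximate product measures.

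Our contributions are as follows.

- **A BvM theorem for mixtures.** Every sufficiently smooth posterior is recovered once $\log K\ge d^{4/3}n^{-1/3}\log^2n$. The components may share one covariance matrix, and under that restriction the bound is optimal up to the logarithms.

- **The sharp threshold for general covariances.** For generic skewness, recovery occurs at $\log K=\min\{d^{5/2}/n,\ d^{7/5}/n^{2/5}\}$, up to logarithms. The lower bound covers every mixture, however it is fitted.

- **The variational gap below the threshold.** Both generically and in the worst case, the gap has order
$$\min\Big\{\frac{d^2}{n},\ \frac{d^5}{n^2\log^2K}\Big\}.$$
The second term arises because a mixture that reproduces the skewness is forced to create kurtosis that the posterior does not have.

### 1.1 Outline

Section 2 gives the setting. Section 3 states the approximation theorem and Section 4 the lower bounds. Section 5 applies them to the VM-Posterior, and Section 6 concludes. Proofs are in the appendices.

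### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\gamma=N(0,I_d)$, $\mu[h]=\int h\,d\mu$, and $W_2$ for the quadratic Wasserstein distance. Distributions and their densities share a symbol.

For a symmetric tensor $A$, $\|A\|_F$ is the Frobenius norm and $\|A\|$ is the supremum of $|A[u_1,\dots,u_k]|$ over unit vectors. The latter equals $\sup_{|u|=1}|A[u,\dots,u]|$ (Banach, 1938), and we use the same norm for homogeneous polynomials. For a symmetric 3-tensor $S$, $S[u]$ is a matrix, $S[u,u]$ is a vector, and $S_k=S[e_k]$. For a matrix $D$, the vector $S:D$ has entries $\operatorname{tr}(S_kD)$.

Throughout,
$$\tau=n^{-1/2},\qquad s=\sqrt{d/n},\qquad \langle x\rangle=|x|+\sqrt d.$$
Positive constants $c,C$ depend only on the numbers $B,r,\varepsilon$ of Assumption 1, and $n$ is large in terms of these numbers.

We use the following standard inequalities (Bobkov and Ledoux, 2000). If $\pi\propto e^{-W}$ on a convex set and $\nabla^2W\succeq\alpha I$, then
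$$\frac\alpha2W_2^2(\mu,\pi)\le \mathrm{KL}(\mu,\pi)\le\frac1{2\alpha}\,\mu\big[|\nabla\log(\mu/\pi)|^2\big].\tag{1}$$
Moreover, under $\pi$, a 1-Lipschitz function has variance at most $1/\alpha$ and deviates from its mean by more than $t$ with probability at most $2e^{-\alpha t^2/2}$.

## 2 The Gaussian Mixture Variational Posterior

### 2.1 Model Setup

Write the posterior as $\Pi(d\theta)\propto e^{-nv(\theta)}d\theta$ on $\mathbb R^d$, where $v$ includes the prior. Our statements are deterministic and hold for every data set satisfying the assumptions. All approximation errors below are affine invariant, so we normalize at the mode:
$$v(0)=0,\qquad \nabla v(0)=0,\qquad \nabla^2v(0)=I.$$

**Assumption 1.** For fixed $B\ge1$, $r\ge4$ and $\varepsilon>0$, we have $\sqrt n\le d\le n^{1-\varepsilon}$, and:

1. $v$ is $C^r$ on the unit ball, where $\|\nabla^kv\|\le B$ for $3\le k\le r$;
2. $B^{-1}\min\{|\theta|^2,|\theta|\}\le v(\theta)\le Be^{B|\theta|}$ for all $\theta$.

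These are local smoothness and growth conditions of the kind used for high-dimensional Laplace approximation. Convexity is not required.

### 2.2 Variational Families and the Variational Gap

Let $\mathcal Q_K$ be the family of mixtures of at most $K$ nondegenerate Gaussians. Let $\mathcal Q_K^{\rm sh}$ be the subfamily in which the components share one arbitrary covariance matrix. The variational gaps are
$$\mathcal E_K=\inf_{Q\in\mathcal Q_K}\mathrm{KL}(Q,\Pi),\qquad \mathcal E_K^{\rm sh}=\inf_{Q\in\mathcal Q^{\rm sh}_K}\mathrm{KL}(Q,\Pi).$$
The variational posterior $\widehat Q_K$ is any member of $\mathcal Q_K$ with $\mathrm{KL}(\widehat Q_K,\Pi)\le\mathcal E_K+1/n$. Our results are expressed through
$$\Gamma(K)=\frac{d^5}{n^2\,(\log K+d^{3/2}n^{-1/2})^2},\qquad L_*=\min\Big\{\frac{d^{5/2}}n,\frac{d^{7/5}}{n^{2/5}}\Big\},\qquad \delta_r=\frac{d^{r-1}}{n^{r-2}}.$$
The term $\delta_r$ is a Taylor remainder. It tends to zero if $r\ge2+1/\varepsilon$.

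### 2.3 Generic Skewness

A lower bound requires a condition on the skewness, since Assumption 1 allows $\Pi$ to be Gaussian.

**Definition 1.** A symmetric 3-tensor $S$ is *generic* if:

- **(G1)** $\|S\|\le B$ and $\|S\|_F^2\ge d^2/B$.
- **(G2)** $\sum_k\operatorname{tr}(S_kDS_kD)\ge-Bd^{3/4}\|D\|_F^2$ for every symmetric matrix $D$.
- **(G3)** There are numbers $\beta_j$ such that $|S:S[u]^j-\beta_ju|\le B^{j+1}\sqrt{d\log d}$ for all $j\ge1$ and all unit vectors $u$.

The posterior is *generic* if $\|\nabla^3v(0)-S\|\le Bs$ for a generic $S$. No further condition is placed on higher derivatives.

**Proposition 2.** *Let $\sqrt d\,S$ be a standard Gaussian element of the space of symmetric 3-tensors. If $B$ exceeds an absolute constant, then $S$ is generic with probability tending to one as $d\to\infty$.*

Thus all but a vanishing proportion of directions in the space of skewness tensors are generic.

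For a statistical example, let $Y_1,\dots,Y_n$ be i.i.d. $N(\Psi(\theta),I)$, with a flat prior and true parameter $0$. Take $\Psi(\theta)=\theta+\chi(\theta)S[\theta,\theta]/6$, where $S$ is generic and $\chi$ is a smooth radial cutoff equal to one near zero. Choose its support small enough that $\|\nabla\Psi-I\|\le1/2$. With probability tending to one, the mode $\hat\theta=\Psi^{-1}(\bar Y)$ has norm $O(s)$, so $D=\nabla\Psi(\hat\theta)=I+O(s)$. In the normalized coordinates $z=D(\theta-\hat\theta)$, the cubic term of $v$ is $S[z,D^{-1}z,D^{-1}z]/6$. The posterior therefore satisfies Assumption 1 and is generic, after enlarging $B$.

### 2.4 Localization

From now on we use the coordinate $x=\sqrt n\,\theta$. Set $T=\tau S$ for a generic posterior and $T=\tau\nabla^3v(0)$ otherwise. In both cases $\|T\|\le B\tau$.

**Lemma 3.** *There is a function $f$, equal to $nv(\tau x)-|x|^2/2$ for $|x|\le c\sqrt n$, such that on all of $\mathbb R^d$*
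$$\|\nabla^2f\|\le\tfrac12,\qquad|\nabla f(x)|\le C\tau|x|^2,\qquad|\nabla f(x)-\tfrac12T[x,x]|\le C\tau^2\langle x\rangle^3.\tag2$$
*The distribution $\widetilde\Pi\propto e^{-|x|^2/2-f}$ has the following properties.*

1. *$\|\Pi-\widetilde\Pi\|_{\rm TV}\le1/n$.*
2. *For fixed $A$ and large $n$, every mixture $Q$ of Gaussians $N$ with $N[|x|^2]\le Ad$ satisfies $|\mathrm{KL}(Q,\Pi)-\mathrm{KL}(Q,\widetilde\Pi)|\le1/n$.*
3. *Every Gaussian $N$ with $\mathrm{KL}(N,\Pi)\le4d$ satisfies $N[|x|^2]\le Cd$.*

Inequality (1) applies to $\widetilde\Pi$ with $\alpha=1/2$. Together with (2), it gives
$$\mathrm{KL}(\gamma,\widetilde\Pi)\le Cds^2,\qquad W_2(\gamma,\widetilde\Pi)\le Cs\sqrt d.\tag3$$
Integration by parts gives $\widetilde\Pi[|x|^2]\le2d$. By concentration, $\widetilde\Pi[\langle x\rangle^k]\le C_kd^{k/2}$ and $\widetilde\Pi(|x|>2\sqrt d)\le 2e^{-cd}$.

Neither Lemma 3 nor (3) uses $d\ge\sqrt n$. Pinsker's inequality therefore gives $\|\widehat Q_K-\gamma\|_{\rm TV}\le Cd/\sqrt n$ for every $K$. This is the mixture BvM theorem in the classical regime $d^2\ll n$.

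## 3 A Bernstein–von Mises Theorem for Gaussian Mixtures

**Theorem 4.** *Suppose Assumption 1 holds.*

*a) If $\log K\le d$, then $\mathcal E_K\le C\,\Gamma(K)$.*

*b) If $\log K\ge d^{4/3}n^{-1/3}\log^2n$, then $\mathcal E_K\le\mathcal E_K^{\rm sh}\le C(\delta_r+1/n)$.*

*c) If $\Pi$ is generic and $\log K\ge d^{7/5}n^{-2/5}\log^2n$, then*
$$\mathcal E_K\le C\big(\delta_r+(d/n)^{2/5}\log^3n\big).$$

Part (b) is a structural form of the BvM theorem. When $d^2\gg n$, the posterior need not resemble any one Gaussian. It is still asymptotically an average of $e^{o(d)}$ translates of one Gaussian. The proof shows that the covariance of this Gaussian is $1-o(1)$ times the inverse posterior Hessian at the mode.

Parts (a) and (c) let the covariances vary, which saves a power of $n$ in $\log K$. The next section shows that these rates cannot be improved.

## 4 Lower Bounds and the Sharp Threshold

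**Theorem 5.** *Suppose Assumption 1 holds, $\Pi$ is generic, and $d^2\ge Cn$.*

*a) If $\log K\le cL_*$, then $\mathcal E_K\ge c\,\Gamma(K)$.*

*b) If $\log K\le c\,d^{4/3}n^{-1/3}$, then $\mathcal E^{\rm sh}_K\ge c\,d^2/n$.*

*c) If $d^2/n\to\infty$ and $\log K=o(L_*)$, then*
$$\inf_{Q\in\mathcal Q_K}\|Q-\Pi\|_{\rm TV}\to1.$$

Theorems 4(a) and 5(a) give $\mathcal E_K\asymp\Gamma(K)$ for $\log K\le cL_*$. For $B$ large enough, this is also the order of the worst-case gap under Assumption 1. Combining the two theorems with Pinsker's inequality locates the threshold.

**Corollary 6.** *Let $\Pi$ satisfy Assumption 1 and be generic, with $\delta_r\to0$. Let $d=n^{a+o(1)}$ and $\log K=n^{b+o(1)}$, where $1/2<a<1$. Define*
$$b_*(a)=\begin{cases}(5a-2)/2,& a\le6/11,\\ (7a-2)/5,& a\ge6/11.\end{cases}$$
*Then $\|\widehat Q_K-\Pi\|_{\rm TV}\to0$ if $b>b_*(a)$, and $\|\widehat Q_K-\Pi\|_{\rm TV}\to1$ if $b<b_*(a)$.*

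The two branches behave differently. For $a<6/11$, the gap decays like $\log^{-2}K$ until it reaches order one. For $a>6/11$, it is still of order $d^{11/5}/n^{6/5}$ at $\log K=cL_*$, but it is $o(1)$ at $\log K=L_*\log^2n$.

The exponents have the following informal explanation. With $\log K=\sigma^2d$, the means and covariances of the components can vary by about $\sigma$ in each direction. The posterior has skewness $s$ per direction. Varying the means alone produces skewness $\sigma^3$, which leads to the shared-covariance threshold $\sigma^3=s$. Correlating covariances with means produces skewness more cheaply, but creates excess kurtosis $s^2/\sigma^2$ at a KL cost of $ds^4/\sigma^4$. A covariance that depends quadratically on the mean can cancel kurtosis of size $\sigma^3$. The abrupt transition thus occurs at $\sigma^5=s^2$, that is, at $\log K=ds^{4/5}$.

## 5 Consequences for the VM-Posterior

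Split the data into $m$ groups of size $n/m$. Let $\Pi^{(j)}$ be the posterior of group $j$ with its likelihood raised to the power $m$. It has the form $e^{-nv_j}$, where $v_j$ is the group's average negative log-likelihood plus the prior term. Our thresholds therefore involve the full sample size $n$.

Let $\widehat Q^{(j)}_K$ be the subset variational posteriors. The metric-median VM-Posterior of Madrid Padilla, Fan and Lin (2025) selects one of them, $Q^*_{\rm Met}=\widehat Q_K^{(j_*)}$.

**Corollary 7.** *Suppose all $\Pi^{(j)}$ satisfy Assumption 1 with the same constants, $\delta_r\to0$, and $d^2/n\to\infty$.*

*a) If $n\log K/d^{5/2}\to\infty$ or $\log K\ge d^{4/3}n^{-1/3}\log^2n$, then $\|Q^*_{\rm Met}-\Pi^{(j_*)}\|_{\rm TV}\to0$. If the $\Pi^{(j)}$ are generic, $\log K\ge d^{7/5}n^{-2/5}\log^2n$ also suffices.*

*b) If $\log K=o(L_*)$, every aggregate in $\mathcal Q_{mK}$ is asymptotically singular to every generic posterior satisfying Assumption 1, whether based on a subset or on the full data. This includes the metric median and all weighted averages of the subset fits.*

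Part (a) holds because the bounds of Theorem 4 are uniform in $j$. Part (b) follows from Theorem 5(c), since $\log m\le\log n=o(L_*)$.

## 6 Conclusion and Future Directions

Gaussian mixtures satisfy a variational BvM theorem almost up to $d=n$, with subexponentially many components. For generic smooth posteriors we have found the required exponent and the order of the gap below it. The cost contrasts with that of the bounded-degree transport maps of Katsevich and Katsevich (2026), which have polynomially many coefficients.

Two questions remain. For $d\gg n^{6/11}$, we do not know whether some non-generic posterior needs more components than a generic one. Our bounds place the worst-case threshold between $L_*$ and $\min\{d^{5/2}/n,\ d^{4/3}n^{-1/3}\log^2n\}$. Conversely, structured models may fail (G1) and need fewer components, and their exact thresholds are not determined here.

## Appendix A. Proof of Theorem 4

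Let $\mathbb B=\{|x|\le2\sqrt d\}$ and $J=\lceil6\log n\rceil$. We say that $g:\mathbb B\to\mathbb R$ has *cost $\sigma$ with error $\eta$* if
$$\sup_{x\in\mathbb B}\Big|g(x)-\log\int e^{a\cdot x+x^\top Ax}\,\nu(da,dA)\Big|\le\eta$$
for a finite positive measure $\nu$ on vectors $|a|\le\sigma\sqrt d$ and symmetric matrices $\|A\|\le\sigma$. When functions are added, their costs and errors add, as one sees by convolving the measures. The function $b|x|^2$ has cost $|b|$ with no error.

### A.1 From a representation to a finite mixture

Let $\Pi_{\mathbb B}$ be $\widetilde\Pi$ conditioned on $\mathbb B$, and put $\bar\rho=\Pi_{\mathbb B}[|x|]$.

**Lemma 8.** *Suppose $-f+e$ has cost $\sigma\le c$ with error $1/n$, where $e\in C^1(\mathbb B)$ satisfies*
$$|\nabla e(x)|\le\eta_1+\eta_2\big||x|-\bar\rho\big|,\qquad \eta_2^2\le1/32.$$
*Then*
$$\mathcal E_K\le C(\eta_1^2+\eta_2^2+1/n)+\exp(C\sigma^2d)/\sqrt K.$$
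*If $A$ is constant under $\nu$, the same bound holds for $\mathcal E_K^{\rm sh}$.*

**Proof.** Define
$$Q_\infty(x)\propto \exp(-|x|^2/2)\int \exp(a\cdot x+x^\top Ax)\,d\nu.$$
This is a mixture of Gaussians $N(\mu,\Sigma)$ with $\Sigma=(I-2A)^{-1}$ and $\mu=\Sigma a$. For small $\sigma$, each has density at most one, second moment at most $2d$, and mass at most $\exp(-cd)$ outside $\mathbb B$. Each also satisfies
$$\int N^2/\gamma=\det\big(I-(\Sigma-I)^2\big)^{-1/2}\exp\big(\mu^\top(2I-\Sigma)^{-1}\mu\big)\le \exp(C\sigma^2d).\tag4$$

Let $Q^\flat\propto\exp(e)\,\Pi_{\mathbb B}$ and $\kappa=\mathrm{KL}(Q^\flat,\Pi_{\mathbb B})$. By (1) and the variance bound,
$$Q^\flat[(|x|-\bar\rho)^2]\le4+2W_2^2(Q^\flat,\Pi_{\mathbb B})\le4+8\kappa.$$
The second inequality in (1) gives $\kappa\le2\eta_1^2+2\eta_2^2(4+8\kappa)$. Hence $\kappa\le4\eta_1^2+16\eta_2^2$.

The density of $Q_\infty(\cdot\mid\mathbb B)$ is within a factor $\exp(\pm2/n)$ of $Q^\flat$. Also $Q^\flat[|\log(Q^\flat/\Pi_{\mathbb B})|]\le\kappa+1$. Therefore
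$$\mathrm{KL}(Q_\infty(\cdot\mid\mathbb B),\Pi_{\mathbb B})\le2\kappa+C/n.$$
Outside $\mathbb B$ we have $\log(Q_\infty/\widetilde\Pi)\le|x|^2+Cd$, and both measures have exponentially small mass there. Removing the conditioning adds at most $\exp(-cd)$, so $\mathrm{KL}(Q_\infty,\widetilde\Pi)\le2\kappa+C/n$.

We now use soft covering (Wyner, 1975; see Hou and Kramer, 2013, for the KL form). Draw $N_1,\dots,N_K$ independently from the mixing distribution, and let $Q_K$ be their average. Then
$$\mathbb E\,\mathrm{KL}(Q_K,\widetilde\Pi)=\mathbb E\,\mathrm{KL}(Q_K,Q_\infty)+\mathrm{KL}(Q_\infty,\widetilde\Pi).$$
Apply Jensen's inequality in $N_2,\dots,N_K$, then $\log(1+y)\le\sqrt y$, then Cauchy–Schwarz:
$$\mathbb E\,\mathrm{KL}(Q_K,Q_\infty)\le\mathbb E\!\int N_1\log\Big(1+\frac{N_1}{KQ_\infty}\Big)\le\frac1{\sqrt K}\Big(\mathbb E\!\int\frac{N_1^2}\gamma\Big)^{1/2}\Big(\mathbb E\!\int\frac{N_1\gamma}{Q_\infty}\Big)^{1/2}.$$
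The last factor equals one, and (4) bounds the other. Some realization of $Q_K$ is at least as good as the average. Lemma 3 transfers the bound to $\Pi$. ∎

### A.2 Two representations

The first is a Hubbard–Stratonovich transformation (Hubbard, 1959) in which the auxiliary precision depends on $x$. Put
$$h_\lambda(x)=\operatorname{tr}\log(I+\lambda T[x]^2).$$

**Lemma 9.** *Let $\lambda\ge0$ and $|p|+|q|s+\lambda s^2\le c$. With $y=px+qT[x,x]$, the function*
$$g_{p,q,\lambda}(x)=\tfrac12y^\top(I+\lambda T[x]^2)^{-1}y-\tfrac12h_\lambda(x)$$
*has cost $C(|p|+|q|s+\lambda s^2)$ with error $n^{-2}$.*

**Proof.** Since $T[x]u=T[u]x$, Gaussian integration gives
$$\exp g_{p,q,\lambda}(x)=\int\exp\Big(pu\cdot x+x^\top\big(qT[u]-\tfrac\lambda2T[u]^2\big)x\Big)\,\gamma(du).$$
After normalization, the integrand is a Gaussian law in $u$ with covariance at most $I$. Its mean has norm at most $|y|\le\sqrt d/2$. Restricting to $|u|\le2\sqrt d$ therefore loses a fraction at most $e^{-d/8}$ of the integral. On this set $\|T[u]\|\le2Bs$, which gives the cost. ∎

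The second representation inverts the heat flow approximately. We expand the equation satisfied by the logarithm of a heat solution, which is the Polchinski equation (see Bauerschmidt, Bodineau and Dagallier, 2024).

**Lemma 10.** *Let $R=\sqrt{dJ}$ and $0<p\le1$. Let $g=\sum_{k=3}^{r-1}g_k$, where $g_k$ is homogeneous of degree $k$ and $\|g_k\|R^{k-2}\le cp^k$. Then $g$ has cost $2p\sqrt J$ with error $n^{-2}$, and one may take $A=-p^2I/2$.*

**Proof.** For a polynomial $h$ with homogeneous parts $h_j$, set $\|h\|_R=\sum_j\|h_j\|R^j$. This bounds $|h|$ on the ball of radius $R$. If $h$ and $h'$ have degrees at most $k$ and $k'$, then
$$\|\Delta h\|_R\le dk^2R^{-2}\|h\|_R,\qquad\|\nabla h\cdot\nabla h'\|_R\le kk'R^{-2}\|h\|_R\|h'\|_R.$$

For $3\le k\le J$ and $t\in[0,1]$, define polynomials $H_{k,t}$ of degree at most $k$ recursively by
$$\partial_tH_{k,t}=-\tfrac12\Delta H_{k,t}-\tfrac12\sum_{\substack{i+j=k+2\\ i,j\ge3}}\nabla H_{i,t}\cdot\nabla H_{j,t},\qquad H_{k,0}(y)=g_k(y/p),$$
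with $g_k=0$ for $k\ge r$. Each is a finite-dimensional linear differential equation. The numbers $z_k(t)=R^{-2}\|H_{k,t}\|_R$ satisfy
$$z_k(t)\le z_k(0)+\int_0^t\Big(\frac k2z_k+\frac12\sum_{i+j=k+2}ij\,z_iz_j\Big).$$
Let $\delta=e^{-8}/100$. For small $c$, the hypothesis gives $z_k(0)\le k^{-3}\delta^{k-2}$. We have $\sum_{i+j=k+2,\ i,j\ge3}(ij)^{-2}\le4k^{-2}$ and $5k/2\le8(k-2)$. Induction on $k$ and Gronwall's comparison then give
$$z_k(t)\le k^{-3}(\delta e^{8t})^{k-2}\le k^{-3}100^{2-k}.$$

Put $H_t=\sum_kH_{k,t}$. On the ball of radius $R$ we have $|H_t|\le R^2/2000$. The residual
$$\xi_t=\partial_tH_t+\tfrac12\Delta H_t+\tfrac12|\nabla H_t|^2=\tfrac12\sum_{\substack{i,j\le J\\ i+j>J+2}}\nabla H_{i,t}\cdot\nabla H_{j,t}$$
satisfies $|\xi_t|\le R^2100^{1-J}\le n^{-3}$ there.

Fix $x\in\mathbb B$. Let $X_t$ be Brownian motion started at $y=px$, so that $|y|\le R/4$. Let $\zeta$ be its exit time from the ball of radius $R$. Doob's inequality for $\exp(|X_t-y|^2/4)$ gives
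$$\Pr(\zeta\le1)\le2^{d/2}e^{-9R^2/64}\le e^{-R^2/8}.$$
By Itô's formula,
$$\exp\Big(H_{t\wedge\zeta}(X_{t\wedge\zeta})-\int_0^{t\wedge\zeta}\xi_{t'}(X_{t'})\,dt'\Big)$$
is a bounded martingale with mean $e^{g(x)}\ge e^{-R^2/2000}$.

Compare its value at $t=1$ with $e^{H_1(X_1)}\mathbf 1\{|X_1|\le R\}$. On $\{\zeta>1\}$ the two agree within a factor $\exp(\pm n^{-3})$. On $\{\zeta\le1\}$ both are at most $2e^{R^2/2000}$. Hence
$$\Big|g(x)-\log\mathbb E\big[e^{H_1(X_1)}\mathbf 1\{|X_1|\le R\}\big]\Big|\le n^{-2}.$$
The expectation equals
$$\int_{|u|\le R}e^{pu\cdot x-p^2|x|^2/2}\,e^{H_1(u)}\gamma(du),$$
which is the required representation. ∎

### A.3 Proof of part (a)

If $\log K\le Cds$, then $\Gamma(K)\ge cds^2$, and the claim follows from (3) and Lemma 3. Otherwise take $p^2=c\log K/d\ge s$. We have
$$g_{p,-1/(6p),0}(x)-\frac{p^2}2|x|^2=-\frac16T[x,x,x]+\frac{|T[x,x]|^2}{72p^2}.\tag5$$
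By Lemma 9, this function has cost $C(p+s/p)\le Cp$. Write it as $-f+e$. By (2), $|\nabla e|\le Cs^2\sqrt d/p^2$ on $\mathbb B$. Lemma 8 gives
$$\mathcal E_K\le Cds^4/p^4+C/n+K^{-1/4}\le C\,\Gamma(K).$$
The last step uses $\log K\ge ds\ge\sqrt d$ and $\Gamma(K)\ge ds^4/4\ge1/n$. ∎

### A.4 Proof of part (b)

Let $f_{<r}=\sum_{k=3}^{r-1}f_k$ be the Taylor polynomial of $f$. Then
$$\|f_k\|R^{k-2}\le B(s\sqrt J)^{k-2},\qquad\sup_{\mathbb B}|\nabla(f-f_{<r})|^2\le C\delta_r.\tag6$$
Since $k-2\ge k/3$, Lemma 10 applies to $-f_{<r}$ with $p=C(s\sqrt J)^{1/3}$. The resulting cost $\sigma$ satisfies
$$\sigma^2d\le Cds^{2/3}J^{4/3}=o(\log K).$$
Apply Lemma 8 with $e=f-f_{<r}$. The matrix $A$ is constant, so the components share the covariance $(1+p^2)^{-1}I$. ∎

### A.5 Proof of part (c)

Set $\sigma=(J^2s)^{2/5}$ and $\lambda=\sigma/(Js^2)$. Then $s\le\sigma^2=o(1)$, and $\|\lambda T[x]^2\|\le1/2$ on $\mathbb B$. With $p=\sigma$, the function (5) has cost $C\sigma$. We cancel its quartic term.

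*Step 1: rational approximation.* Let $0=c_0<\dots<c_J=1$ be the extremal points of the degree-$J$ Chebyshev polynomial on $[0,1]$. Differentiating Lagrange's interpolation formula gives weights $w_j$ such that $P'(0)=\sum_jw_jP(c_j)$ for every polynomial $P$ of degree at most $J$. The weights alternate in sign. Inserting the Chebyshev polynomial therefore shows that $\sum_j|w_j|=2J^2$.

Taking $P(c)=\sum_{i=0}^J(-ct)^i$ gives
$$\Big|t+\sum_j\frac{w_j}{1+c_jt}\Big|\le J^22^{-J},\qquad0\le t\le\tfrac12.$$
Apply this to the matrix $\lambda T[x]^2$. With $\lambda_j=c_j\lambda$ and $b_j=w_j/(72\sigma^2\lambda)$, we obtain on $\mathbb B$
$$-\frac{|T[x,x]|^2}{72\sigma^2}=\sum_{j=0}^Jb_j\,x^\top(I+\lambda_jT[x]^2)^{-1}x+O(n^{-2}).\tag7$$
Since $1/(\sigma^2\lambda)=\sigma^2/J^3$, we have $\sum_j|b_j|\le\sigma^2/(36J)$. Consequently
$$\sum_j\sqrt{|b_j|}\le\sigma,\qquad\sum_j\lambda_js^2\le2\sigma.\tag8$$

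*Step 2: representing each term.* The function $b_jx^\top(I+\lambda_jT[x]^2)^{-1}x-\frac12h_{\lambda_j}(x)$ equals
$$g_{\sqrt{2b_j},\,0,\,\lambda_j}(x)\quad\text{if }b_j\ge0,\qquad g_{0,\,\sqrt{2|b_j|\lambda_j},\,\lambda_j}(x)-|b_j||x|^2\quad\text{if }b_j<0.$$
In either case, Lemma 9 gives cost $C(\sqrt{|b_j|}+\lambda_js^2)$. Add these functions to (5). By (7) and (8),
$$-\tfrac16T[x,x,x]-\tfrac12\sum_jh_{\lambda_j}(x)\tag9$$
has cost $C\sigma$ with error $CJn^{-2}$.

*Step 3: the determinants are almost radial.* For $x=\rho u\in\mathbb B$ with $|u|=1$,
$$\nabla h_{\lambda_j}(x)=2\sum_{i\ge1}(-1)^{i+1}(\lambda_j\tau^2)^i\rho^{2i-1}\,S:S[u]^{2i-1}.$$
Define
$$\varphi_j(\rho)=2\sum_{i\ge1}(-1)^{i+1}(\lambda_j\tau^2)^i\rho^{2i-2}\beta_{2i-1}.$$
Because $u\cdot(S:S[u]^i)=\operatorname{tr}S[u]^{i+1}$, condition (G3) implies $|\beta_i|\le2dB^{i+1}$. Summing geometric series with ratio $4B^2\lambda_js^2=o(1)$, and using (G3) again, gives
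$$|\nabla h_{\lambda_j}(x)-\varphi_j(\rho)x|\le C\lambda_js^2\sqrt{\log d},\qquad|\varphi_j|+\sqrt d\,|\varphi_j'|\le C\lambda_js^2\quad\text{on }[0,2\sqrt d].$$
Set
$$e_0(x)=-\tfrac12\sum_j\Big(h_{\lambda_j}(x)-\tfrac12\varphi_j(\bar\rho)|x|^2\Big).$$
By (8),
$$|\nabla e_0(x)|\le C\sigma\big(\sqrt{\log d}+\big||x|-\bar\rho\big|\big).$$
The added quadratic has cost $C\sigma$. By (9), so does $-\frac16T[x,x,x]+e_0$.

*Step 4: the remaining Taylor terms.* Let $g=\frac16T[x,x,x]-f_{<r}$. Its cubic part satisfies $\|g_3\|R\le Bs^2\sqrt J$. For $k\ge4$, use (6) and $k-2\ge k/2$. Lemma 10 then applies with $p=C(s\sqrt J)^{1/2}$, and $g$ has cost $Cs^{1/2}J^{3/4}\le\sigma$.

Adding the two representations shows that $-f+e$ has cost $C\sigma$ with error $1/n$, where $e=e_0+f-f_{<r}$. Since $\sigma^2d=ds^{4/5}J^{8/5}=o(\log K)$, Lemma 8 gives
$$\mathcal E_K\le C(\delta_r+\sigma^2\log d+1/n)\le C(\delta_r+s^{4/5}\log^3n).\qquad∎$$

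## Appendix B. Proof of Theorem 5

### B.1 A fourth-moment obstruction

**Lemma 11.** *Let $\Pi$ be generic. Let $Q$ be any mixture, finite or not, of Gaussians $N$ with $W_2^2(N,\gamma)\le\Lambda$, where $\Lambda\ge ds$.*

1. *If $\Lambda\le cds^{4/5}$, then $W_2(Q,\widetilde\Pi)\ge cd^{3/2}s^2/\Lambda$.*
2. *If $\Lambda\le cds^{2/3}$ and the components share a covariance, then $W_2(Q,\widetilde\Pi)\ge cs\sqrt d$.*

**Proof.** Write $w=W_2(Q,\widetilde\Pi)$. Since $d^{3/2}s^2/\Lambda\le s\sqrt d$, both claims hold if $w\ge c_1s\sqrt d$. We therefore assume $w<c_1s\sqrt d$, with $c_1$ small.

*Step 1: test functions.* Consider the Hermite polynomials
$$P_3=e^{-\Delta/2}\,T[x,x,x],\qquad P_4=e^{-\Delta/2}\,|T[x,x]|^2.$$
They satisfy $x\cdot\nabla P_k-\Delta P_k=kP_k$, and $P_4$ is even. Each application of $\Delta$ multiplies the norm of a homogeneous polynomial of bounded degree by at most $Cd$. Thus
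$$\|\nabla^jP_k(x)\|\le C\tau^{k-2}\langle x\rangle^{k-j}.$$

Under each of $\gamma$, $\widetilde\Pi$ and $Q$, the $k$th moment of $\langle x\rangle$ is at most $C_kd^{k/2}$. For $Q$ this follows from $\Lambda\le d$. If $\mu,\mu'$ are any two of these measures, an optimal coupling and Cauchy–Schwarz give
$$|\nabla h|\le b\langle x\rangle^k\quad\Longrightarrow\quad|\mu[h]-\mu'[h]|\le C_k\,b\,d^{k/2}W_2(\mu,\mu').\tag{10}$$

*Step 2: posterior moments.* Integration by parts gives $k\widetilde\Pi[P_k]=-\widetilde\Pi[\nabla f\cdot\nabla P_k]$. Replace $\nabla f$ by $T[x,x]/2$ using (2). Then replace $\widetilde\Pi$ by $\gamma$ using (3) and (10). Each replacement changes the value by $O(ds^k)$, so
$$k\,\widetilde\Pi[P_k]=-\tfrac12\gamma\big[T[x,x]\cdot\nabla P_k\big]+O(ds^k).$$
For $k=3$ we have $\nabla P_3=3(T[x,x]-T:I)$, and the Gaussian integral is $6\|T\|_F^2$. For $k=4$ the integrand is odd. Therefore
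$$\widetilde\Pi[P_3]=-\|T\|_F^2+O(ds^3),\qquad\widetilde\Pi[P_4]=O(ds^4).$$
Condition (G1) gives $\|T\|_F^2\ge ds^2/B$. Applying (10) to $Q$ and $\widetilde\Pi$, with $c_1$ small, yields
$$|Q[P_3]|\ge cds^2,\qquad Q[P_4]\le Cds^4+Cs^2\sqrt d\,w.\tag{11}$$

*Step 3: component moments.* For a component $N=N(a,\Sigma)$, put
$$D=\Sigma^{1/2}-I,\qquad U=D^2+aa^\top,\qquad M=\Sigma-I+aa^\top=2D+U.$$
Then $U\succeq0$ and $\operatorname{tr}U=|a|^2+\|D\|_F^2=W_2^2(N,\gamma)\le\Lambda$. Define the symmetric bilinear form $\Phi(A,A')=\sum_k\operatorname{tr}(T_kAT_kA')$. We have
$$N[P_3]=3a\cdot(T:M)-2T[a,a,a],\tag{12}$$
$$N[P_4]=|T:M|^2+2\Phi(M,M)-2|T[a,a]|^2.\tag{13}$$
Indeed, for $\Sigma\succeq I$ the left sides are the means of $T[y,y,y]$ and $|T[y,y]|^2$ under $y\sim N(a,\Sigma-I)$. These follow from the usual Gaussian moment formulas. Both sides are polynomials in $\Sigma$, so the identities hold for every $\Sigma$.

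We bound the three parts of $\Phi(M,M)$. First, $\Phi(U,U)\ge0$. Second, (G2) gives $\Phi(D,D)\ge-B\tau^2d^{3/4}\Lambda$. Third, for a unit vector $u$,
$$|\Phi(D,uu^\top)|=|\operatorname{tr}(DT[u]^2)|\le B^2\tau^2\sqrt d\,\|D\|_F.$$
Diagonalizing $U$ gives $|\Phi(D,U)|\le C\tau^2\sqrt d\,\Lambda^{3/2}$.

Also $|T[a,a]|^2\le B^2\tau^2\Lambda^2$. Since $\sqrt d\le\Lambda\le d$, equation (13) implies
$$N[P_4]\ge|T:M|^2-C\tau^2\sqrt d\,\Lambda^{3/2}.\tag{14}$$

*Step 4: general covariances.* Let $\mathbb E$ denote the average over components. For $\Lambda\le cds^{4/5}$ we have $|T[a,a,a]|\le B\tau\Lambda^{3/2}=o(ds^2)$. By (11), (12) and Cauchy–Schwarz,
$$\mathbb E|T:M|^2\ge cd^2s^4/\Lambda.$$
Averaging (14) and using (11) gives
$$c\,\frac{d^2s^4}\Lambda\le C\frac{s^2\Lambda^{3/2}}{\sqrt d}+Cds^4+Cs^2\sqrt d\,w.$$
The ratios of the first two terms on the right to the left side are at most $C(\Lambda/(ds^{4/5}))^{5/2}$ and $C\Lambda/d$. Both are small, so these terms can be absorbed. This proves claim 1.

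*Step 5: shared covariance.* If $\Sigma$ is common to all components, (12) gives
$$Q[P_3]=\mathbb E\,T[a,a,a]+3(\mathbb Ea)\cdot\big(T:(2D+D^2)\big).$$
Here $|\mathbb Ea|\le W_2(Q,\gamma)\le Cs\sqrt d$ and $|T:(2D+D^2)|\le Cs\sqrt\Lambda$. Thus (11) implies
$$cds^2\le C\tau\Lambda^{3/2}+Cs^2\sqrt{d\Lambda}.$$
This is impossible when $\Lambda/(ds^{2/3})$ is small. Hence $w\ge c_1s\sqrt d$, proving claim 2. ∎

### B.2 Proof of parts (a) and (b)

Let $Q=\sum_{k\le K}\alpha_kN_k$, $\kappa=\mathrm{KL}(Q,\Pi)$ and $\Lambda=\log K+ds$. We may assume $\kappa\le ds^2$. The mixture inequality of Jaakkola and Jordan (1998) reads
$$\sum_k\alpha_k\mathrm{KL}(N_k,\Pi)=\kappa+\sum_k\alpha_k\mathrm{KL}(N_k,Q)\le\kappa+\log K\le\Lambda.$$
The components with $\mathrm{KL}(N_k,\Pi)\le2\Lambda$ therefore have total weight at least $1/2$. Let $Q'$ be their normalized mixture. The same inequality, applied to the split of $Q$ into $Q'$ and the remainder, gives $\mathrm{KL}(Q',\Pi)\le2\kappa+2\log2$.

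By Lemma 3, these bounds transfer to $\widetilde\Pi$ with error $1/n$. By (1) and (3), every retained component has $W_2^2(N_k,\gamma)\le C\Lambda$, and
$$W_2^2(Q',\widetilde\Pi)\le8\kappa+7.$$
Lemma 11 gives $8\kappa+7\ge c\,\Gamma(K)$ in case (a), and $8\kappa+7\ge cds^2$ in case (b). The hypotheses make these right sides at least $14$, so the additive constant can be absorbed. ∎

### B.3 Proof of part (c)

Again put $\Lambda=\log K+ds$. Suppose the claim fails. By Lemma 3, along a subsequence there are $Q=\sum_k\alpha_kN_k$ and a fixed $\eta>0$ with $\int\min(Q,\widetilde\Pi)\ge\eta$.

Draw a label $k$ with probabilities $\alpha_k$, and then $Y\sim N_k$. Accept $Y$ with probability $\min\{1,\widetilde\Pi(Y)/Q(Y)\}$, and call this event $\mathcal A$. Then $\Pr(\mathcal A)\ge\eta$ and $\Pr(Y\in\cdot\,,\mathcal A)\le\widetilde\Pi$.

Call $k$ *good* if $\alpha_k\ge\eta/(4K)$ and $\Pr(\mathcal A\mid k)\ge\eta/4$. Then $\Pr(\mathcal A,\ k\text{ good})\ge\eta/2$. For good $k$, the law $\mu_k$ of $Y$ given $(k,\mathcal A)$ satisfies
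$$\mu_k\le16K\eta^{-2}\,\widetilde\Pi,\qquad\mu_k\le4\eta^{-1}N_k.$$
The first bound, with (1) and (3), gives $W_2^2(\mu_k,\gamma)\le C_\eta\Lambda$.

Write $N_k=N(a_k,\Sigma_k)$. Along a top eigenvector of $\Sigma_k$, the marginal of $\mu_k$ has density at most $C_\eta\|\Sigma_k\|^{-1/2}$. Its second moment is therefore at least $c_\eta\|\Sigma_k\|$, which forces $\|\Sigma_k\|\le C_\eta\Lambda$. Applying (1) to $N_k$ gives $W_2^2(\mu_k,N_k)\le2\|\Sigma_k\|\log(4/\eta)$. Hence
$$W_2^2(N_k,\gamma)\le C_\eta\Lambda\qquad\text{for good }k.$$

We next split the components so that their covariances are bounded. Obtain $\Sigma_k'$ by capping the eigenvalues of $\Sigma_k$ at $4$. Generate $Y$ by first drawing $a'\sim N(a_k,\Sigma_k-\Sigma_k')$ and then $Y\sim N_\omega=N(a',\Sigma_k')$, where $\omega=(k,a')$. Since $t^2-4\le4(t-1)^2$,
$$\mathbb E[W_2^2(N_\omega,\gamma)\mid k]\le5W_2^2(N_k,\gamma).$$
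Define
$$\mathcal A'=\mathcal A\cap\big\{k\text{ good},\ W_2^2(N_\omega,\gamma)\le C'_\eta\Lambda,\ \Pr(\mathcal A\mid\omega)\ge\eta/8\big\}.$$
For large $C_\eta'$, Markov's inequality gives $\Pr(\mathcal A')\ge\eta/4$.

Let $\mu$ be the law of $Y$ given $\mathcal A'$. Let $Q'$ be the mixture of the $N_\omega$ under the law of $\omega$ given $\mathcal A'$. Since $\mu\le4\eta^{-1}\widetilde\Pi$, inequality (1) gives $W_2^2(\mu,\widetilde\Pi)\le4\log(4/\eta)$. Given $(\omega,\mathcal A')$, the law of $Y$ is at most $8\eta^{-1}N_\omega$. As $\Sigma_k'\preceq4I$, we also get $W_2^2(\mu,Q')\le8\log(8/\eta)$.

Thus $W_2(Q',\widetilde\Pi)$ stays bounded. But $\Lambda=o(ds^{4/5})$, so Lemma 11 gives
$$W_2(Q',\widetilde\Pi)\ge c_\eta d^{3/2}s^2/\Lambda\to\infty,$$
a contradiction. ∎

## Appendix C. Proof of Lemma 3

Let $V(x)=nv(\tau x)$ and $f_0=V-|x|^2/2$. For $|x|\le\sqrt n$, Taylor's theorem gives $\|\nabla^jf_0(x)\|\le B\tau|x|^{3-j}$ for $j=0,1,2$.

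Fix a smooth $\chi$ equal to one on $[0,1]$ and zero on $[2,\infty)$. Put $f=\chi(|x|/\varrho)f_0$ with $\varrho=c\sqrt n$. The same derivative bounds hold for $f$ up to a constant, and $f$ vanishes for $|x|\ge2\varrho$. For small $c$, this gives the first two bounds in (2). For $|x|\le\varrho$, the third follows from Taylor's theorem and $\|T-\tau\nabla^3v(0)\|\le B\tau^2\sqrt d$. For $|x|>\varrho$, it follows from $\tau|x|^2\le C\tau^2|x|^3$.

The potentials $V$ and $\widetilde V=|x|^2/2+f$ agree for $|x|\le\varrho$. Outside this ball, both lie between $c\sqrt n|x|$ and $Cne^{C\tau|x|}$. Moreover,
$$\int_{|x|>\varrho}e^{-c\sqrt n|x|}dx\le e^{-c'n}(Cs)^d\le e^{-c'n},\qquad\int e^{-\widetilde V}\ge1.$$
So the total variation distance and the log-ratio of the normalizing constants are both $O(e^{-c'n})$. This proves claim 1.

A Gaussian with $N[|x|^2]\le Ad$ satisfies $N[\exp(|x|^2/(CAd))]\le2$. Hence
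$$N[|V-\widetilde V|]\le Cn\exp(-c_An/d)=o(1/n).$$
Averaging over components proves claim 2.

For claim 3, choose a constant $t$ with $\Pi(|x|>t\sqrt d)\le e^{-100d}$. This is possible by concentration of $\widetilde\Pi$ and the exponential total variation bound above. The entropy inequality gives
$$N(|x|>t\sqrt d)\le\frac{\mathrm{KL}(N,\Pi)+\log2}{100d}<\frac1{12}.$$
Since $N[|x|^4]\le3N[|x|^2]^2$, the Paley–Zygmund inequality gives $N(|x|^2>N[|x|^2]/2)\ge1/12$. Therefore $N[|x|^2]\le2t^2d$. ∎

## Appendix D. Proof of Proposition 2

Write $S=d^{-1/2}\operatorname{Sym}(G)$, where $G$ has independent standard normal entries and $\operatorname{Sym}$ averages over the six index permutations.

*(G1).* For fixed unit vectors, $S[u_1,u_2,u_3]$ is Gaussian with variance at most $1/d$. A net argument gives an absolute constant $C_0\ge1$ with $\mathbb E\|S\|\le C_0$ and $\Pr(\|S\|\le C_0)\to1$. Also $d\|S\|_F^2$ is chi-squared with $\binom{d+2}3$ degrees of freedom. Hence $\|S\|_F^2\ge d^2/7$ with probability tending to one.

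*(G2).* The expression in (G2) is the quadratic form of $Y=\sum_kS_k\otimes S_k$, a matrix familiar from tensor principal component analysis (Hopkins, Shi and Steurer, 2015). Summing the six Gaussian pairings gives
$$\mathbb E\sum_k\operatorname{tr}(S_kDS_kD)=\frac{d+2}{6d}\big(\|D\|_F^2+(\operatorname{tr}D)^2\big)\ge0.$$
It remains to bound $\|Y-\mathbb EY\|$.

Let $S'$ be an independent copy of $S$. Use Jensen's inequality and the rotation $(S,S')\mapsto((S+S')/\sqrt2,(S-S')/\sqrt2)$. Then apply the triangle inequality over the six permutations. This yields
$$\mathbb E\|Y-\mathbb EY\|\le2\,\mathbb E\Big\|\sum_kS_k\otimes S_k'\Big\|\le\frac2{\sqrt d}\,\mathbb E\Big\|\sum_kG_k\otimes S_k'\Big\|.$$
Given $S'$, the last sum is a $d^2\times d^2$ Gaussian matrix series with variance parameter $\mathsf v=d\|\sum_kS_k'^2\|\le d^2\|S'\|^2$. Its expected norm is at most $\sqrt{2\mathsf v\log(2d^2)}$ (Tropp, 2015, Theorem 4.1.1). Thus $\mathbb E\|Y-\mathbb EY\|\le C\sqrt{d\log d}$, and Markov's inequality proves (G2).

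*(G3).* Condition on the convex, rotation-invariant event $\{\|S\|\le C_0\}$. By rotation invariance, the conditional mean of $S:S[u]^j$ is $\beta_ju$ for a number $\beta_j$ independent of the unit vector $u$. It satisfies $|\beta_j|\le dC_0^{j+1}$.

For unit vectors $u,w$, let $F(S)=\operatorname{tr}(S[w]S[u]^j)$. On the conditioning event, $F$ is Lipschitz in Frobenius norm with constant $(j+1)\sqrt d\,C_0^j$. The conditional law of $S$ is $d$-strongly log-concave. Therefore
$$\Pr\big(|F-\beta_j\,u\cdot w|>t(j+1)C_0^j\ \big|\ \|S\|\le C_0\big)\le2e^{-t^2/2}.$$
Take $t=C\sqrt{jd\log d}$. Apply a union bound over all $j\ge1$ and over pairs from a $1/d$-net of the sphere, of which there are at most $(3d)^{2d}$. The total failure probability tends to zero.

Finally, $F-\beta_ju\cdot w$ is $C(j+1)dC_0^{j+1}$-Lipschitz in $(u,w)$, so the bound extends from the net to the sphere. Taking the supremum over $w$ and enlarging $B$ proves (G3). ∎

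## References

Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability* 47.

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Mathematica* 7.

Bauerschmidt, R., Bodineau, T., and Dagallier, B. (2024). Stochastic dynamics and the Polchinski equation: an introduction. *Probability Surveys* 21.

Bobkov, S. G., and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10.

Eldan, R., and Gross, R. (2018). Decomposition of mean-field Gibbs distributions into product measures. *Electronic Journal of Probability* 23.

Hopkins, S. B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *COLT*.

Hou, J., and Kramer, G. (2013). Informational divergence approximations to product distributions. *Canadian Workshop on Information Theory*.

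Hubbard, J. (1959). Calculation of partition functions. *Physical Review Letters* 3.

Huix, T., Korba, A., Durmus, A., and Moulines, E. (2024). Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. *ICML*. arXiv:2406.04012.

Jaakkola, T. S., and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*.

Katsevich, A. (2023). The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262.

Katsevich, A., and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Katsevich, A., and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S., and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.

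Li, H., Golub, Y., and Lu, X. (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Madrid Padilla, C. M., Fan, S., and Lin, L. (2025). Robust and scalable variational Bayes. arXiv:2504.12528.

Minsker, S., Srivastava, S., Lin, L., and Dunson, D. B. (2017). Robust and scalable Bayes via a median of subset posterior measures. *Journal of Machine Learning Research* 18.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Wang, Y., and Blei, D. M. (2019). Frequentist consistency of variational Bayes. *Journal of the American Statistical Association* 114.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21.

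Zobay, O. (2014). Variational Bayesian inference with Gaussian-mixture approximations. *Electronic Journal of Statistics* 8.
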